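\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hgamma}{\widehat{\gamma}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
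\allowdisplaybreaks

\title{Instance-Optimal Quality Bounds for\\ Semi-Unbalanced Neural Optimal Transport Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for robust barycenters optimize a max-min form of semi-unbalanced \textit{Optimal Transport} (OT), and their accuracy is judged by the sum $\delta$ of two duality gaps. \citet{gazdieva} proved that the squared error of the recovered plans is $O(\delta)$ if the \textit{learned} potentials satisfy a strong convexity condition, which training does not enforce. For unrestricted potentials, known estimates give only $O(\sqrt\delta)$. We determine the error that the gaps certify for arbitrary continuous potentials. Our main tool is a transfer inequality with the best possible constant: any output with small gaps nearly solves the inner problem of an exact potential. For smooth twisted costs, in the interior of any region where the input density is bounded above and below and the data are not fully discarded, the worst error over all outputs then equals the worst error with exact potentials, up to constant factors and an additive $O(\delta)$. In particular, if the \textit{true} map is $\alpha$-H\"older, the error is $O(\delta^{(1+\alpha)/2})$, and this exponent is sharp. The linear rate thus holds for every network once the true map is Lipschitz. We also give a global linear bound whose constant grows linearly with the dimension, and show that this growth is necessary.
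\end{abstract}

\section{Introduction}

Data about one phenomenon often come from several sources, and it is useful to summarize them by a single distribution. The OT barycenter \citep{agueh} is such a summary. Its semi-unbalanced (SUOT) version may discard part of each input, so it tolerates outliers and unequal class sizes.

\citet{gazdieva} rewrote the SUOT barycenter problem as a max-min problem over potentials and conditional plans, which they solve with neural networks. Training does not reach an exact saddle point. The guarantee for the method is therefore their Theorem~3, which bounds the squared error of the plans by a multiple of the total duality gap $\delta$. That theorem requires the cost minus the learned potential to be strongly convex. As its authors note, practice does not ensure this. Recent stability estimates allow arbitrary potentials, but they give $\sqrt\delta$ in place of $\delta$ (\S\ref{sec-related}). Can an irregular network really spoil the rate on a regular problem? We show that, away from the boundary of the data, it cannot.

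We make three \textbf{contributions}.
\begin{enumerate}
\item We prove that optimal potentials always exist. We then prove a transfer inequality, with a sharp constant, that removes the learned potentials from the error analysis (\S\ref{sec-transfer}).
\item We derive quality bounds for arbitrary learned potentials that are optimal instance by instance, up to an additive $O(\delta)$. They include the linear rate under hypotheses on the true solution alone and, for two inputs, on the data alone (\S\ref{sec-bounds}).
\item We show by examples that the transfer constant, the order of growth with the dimension and all the exponents are optimal (\S\ref{sec-examples}).
\end{enumerate}

\textbf{Notations.} Let $K\ge2$ and $\overline K=\{1,\dots,K\}$. The sets $\cX_k\subset\bbR^{D_k}$ and $\cY\subset\bbR^D$ are compact, and $\cP(\cY)$ is the set of all Borel probability measures on $\cY$. A measure $\gamma$ on $\cX_k\times\cY$ has marginals $\gamma_x,\gamma_y$. A \textit{conditional plan} is a Borel probability kernel $\gamma(\cdot|x)$, and we identify a map with the corresponding kernel of Dirac masses. We write $\bbW_p^p$ for the transport cost associated with $\|y-y'\|^p$. A \textit{convex body} is a compact convex set with non-empty interior. A bar over a function denotes its Fenchel conjugate. Constants $C$ may change from line to line and never depend on the output of the solver.

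\section{Background}

We recall the barycenter problem in \S\ref{sec-bary} and the bound to be improved in \S\ref{sec-setup}.

\textbf{$\psi$-divergences.} Let $\psi:[0,\infty)\to[0,\infty]$ be convex, lower semi-continuous and superlinear, and let it vanish exactly at $1$. Put $\mathrm D_\psi(\mu\|\bbP)=\int\psi(d\mu/d\bbP)\,d\bbP$ if $\mu\ll\bbP$, and $+\infty$ otherwise. We work with the concave non-decreasing function
\[
\Phi(s)=-\overline\psi(-s)=\min_{r\ge0}\{rs+\psi(r)\}.
\]
As in Theorems 2 and 3 of \citet{gazdieva}, we assume that $\Phi$ is continuously differentiable. The minimum is then attained only at $r=\Phi'(s)$. In particular, $\Phi(0)=0$ and $\Phi'(0)=1$. For $\tau$ times the Kullback--Leibler (KL) divergence, $\Phi(s)=\tau(1-e^{-s/\tau})$. We treat balanced transport, $\Phi(s)=s$, as the KL case with $\tau=\infty$.

\subsection{Semi-Unbalanced Optimal Transport Barycenter}\label{sec-bary}

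For $k\in\overline K$, let $\bbP_k\in\cP(\cX_k)$ have a density $p_k$, let $c_k$ be a continuous cost on $\cX_k\times\cY$, and let $\psi_k,\Phi_k$ be as above. The weights $\lambda_k>0$ sum to one. The barycenter problem is
\begin{equation}\label{eq-primal}
\cL^*=\min_{\bbQ\in\cP(\cY)}\sum_{k=1}^K\lambda_k\min_{(\gamma_k)_y=\bbQ}\Big[\int c_k\,d\gamma_k+\mathrm D_{\psi_k}\big((\gamma_k)_x\|\bbP_k\big)\Big].
\end{equation}
The minima exist by compactness and lower semi-continuity. We fix a barycenter $\bbQ^*$ and optimal plans $\gamma_k^*$.

Continuous potentials $f=(f_1,\dots,f_K)$ on $\cY$ are \textit{congruent} if $\sum_k\lambda_kf_k$ equals a constant $m$. Write $f_k^c(x)=\min_y\{c_k(x,y)-f_k(y)\}$ and $f_k^{cc}(y)=\min_x\{c_k(x,y)-f_k^c(x)\}$. Theorem~1 of \citet{gazdieva} states that
\begin{equation}\label{eq-dual}
\cL^*=\sup_{f\text{ congruent}}\cJ(f),\qquad \cJ(f)=\sum_{k=1}^K\lambda_k\int\Phi_k(f_k^c)\,d\bbP_k+m.
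\end{equation}

\subsection{Computational setup}\label{sec-setup}

The value $\cJ(f)$ is the minimum over conditional plans of
\[
\widetilde\cL(f,\gamma)=\sum_{k=1}^K\lambda_k\int\Phi_k\Big(\int\big(c_k(x,y)-f_k(y)\big)\,d\gamma_k(y|x)\Big)d\bbP_k(x)+m,
\]
and the solver optimizes $\widetilde\cL$ in both arguments. By an \textit{output} we mean any congruent $\hf$ together with any conditional plans $\hgamma_k(\cdot|x)$. Its inner, outer and total gaps are
\[
\delta_1=\widetilde\cL(\hf,\hgamma)-\cJ(\hf),\qquad\delta_2=\cL^*-\cJ(\hf),\qquad\delta=\delta_1+\delta_2 .
\]
Theorem~3 of \citet{gazdieva} assumes that \eqref{eq-dual} has a maximizer $f^*$, that $\cY$ is convex, and that every function $y\mapsto c_k(x,y)-\hf_k(y)$ is $\beta$-strongly convex. In our normalization of $\bbW_2$, it concludes that
\begin{equation}\label{eq-old}
\sum_{k=1}^K\lambda_k\int\bbW_2^2\big(\hgamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\bbP_k(x)\le\frac{4}{\eta\beta}\,\delta .
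\end{equation}
Here $\eta=\min_k\Phi_k'(b)$ is assumed positive, where $b$ is the largest value of the functions $c_k-\hf_k$ and $c_k-f_k^*$. Both $\beta$ and $\eta$ depend on the trained network.

\section{Related Works}\label{sec-related}

\textbf{Linear bounds.} Estimate \eqref{eq-old} extends the balanced barycenter bound of \citet{kolesov}. Similar duality gap bounds for a single transport problem appear in \citep{makkuva,rout,fan}, and semi-dual stability estimates in \citep{hutter,vacher}. All of them impose curvature bounds on the candidate potential. A second line of work assumes regularity only of the true solution \citep{gigli,linochetto,gmt}. It controls the error of a plan by its slack with respect to the \textit{exact} potential, which is not the quantity that a max-min solver makes small. Our transfer inequality links the two quantities.

\textbf{Bounds without regularity.} For the quadratic cost, \citet{cazelles} and \citet{merigot} bound the error of the map by a power of the semi-dual gap. The sharp power, due to M\'erigot, is $1/2$ for the squared error. See \citep{ford,wang} for related estimates and \citep[Theorem 6.8]{dualascent} for more general costs. These results correspond to the endpoint $\alpha=0$ of our Corollary~\ref{cor-rates}, which we do not claim as new. We know of no earlier bound for unrestricted potentials that attains the rates for $\alpha>0$ or is instance-optimal.

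\textbf{Origin of the tools.} Lemma~\ref{lem-aubin} and the scaling step in Lemma~\ref{lem-triangle} are weighted real versions of the inequalities of \citet{aubin} and \citet{ding} for the functionals $I$ and $J$ of K\"ahler geometry. For a constant weight on a lattice polytope they are essentially the toric case of those inequalities, and the step from the first to the second follows Ding. Weighted functionals are studied in \citep{hanli}, and a quasi-triangle inequality for $I$ is proved in \citep{bbegz}. \citet{berman} used K\"ahler methods for OT stability. Differentiating twice along a linear interpolation of conjugate potentials is the approach of \citet{delalande}. Our condition on weights is the measure contraction property \citep{ohta}, and the reduction of unbalanced to balanced regularity theory follows \citet{ggv}. We prove the inequalities in the form that we need.

\section{Proposed Bounds}

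We state the transfer inequality in \S\ref{sec-transfer} and the resulting quality bounds in \S\ref{sec-bounds}. Appendix~\ref{app-proofs} contains the proofs.

\subsection{Deriving the Transfer Inequality}\label{sec-transfer}

We first remove the existence hypothesis from \eqref{eq-old} and split the total gap into non-negative parts. For an output, put
\[
\hphi_k=\hf_k^c,\qquad\hG_k(x,y)=c_k(x,y)-\hphi_k(x)-\hf_k(y)\ge0,\qquad e_k(x)=\int\hG_k(x,y)\,d\hgamma_k(y|x).
\]
For $a,b\in\bbR$ and $e\ge0$, put
\[
\Xi_k(a,b,e)=\big[\Phi_k(a)+\Phi_k'(a)(b-a)-\Phi_k(b)\big]+\big[\Phi_k(b+e)-\Phi_k(b)\big].
\]
Both brackets are non-negative.

\begin{theorem}[Dual attainment and decomposition of the gaps]\label{thm-dual}
The supremum in \eqref{eq-dual} is attained. Fix a maximizer $f^*$ and put
\[
\phi_k=(f_k^*)^c,\qquad G_k(x,y)=c_k(x,y)-\phi_k(x)-f_k^*(y),\qquad w_k=\Phi_k'(\phi_k),\qquad\mu_k=w_k\bbP_k.
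\]
Then $(\gamma_k^*)_x=\mu_k$, and $G_k=0$ on $\supp\gamma_k^*$. Every output satisfies
\begin{equation}\label{eq-split}
\delta=\sum_{k=1}^K\lambda_k\Delta_k,\qquad\Delta_k=\int\hG_k\,d\gamma_k^*+\int\Xi_k(\phi_k,\hphi_k,e_k)\,d\bbP_k .
\end{equation}
\end{theorem}

We call $G_k$ the \textit{exact slack}, and we fix Borel maps $T_k$ with $G_k(x,T_k(x))=0$ for all $x$. The transfer inequality uses three more definitions.

\textbf{The margin.} Let $B\subset\cX_k$ be a convex body. We call $c_k$ \textit{$\Lambda$-semiconcave on $B$} if $\nabla_xc_k$ exists and is continuous on $B\times\cY$, and $x\mapsto\frac\Lambda2\|x\|^2-c_k(x,y)$ is convex on $B$ for each $y$. Every $C^2$ cost has this property for some $\Lambda$. The \textit{margin} is
\begin{equation}\label{eq-margin}
\Gamma_k(x,y)=\max_{x'\in B}\Big\{\phi_k(x')-\phi_k(x)-\ip{\nabla_xc_k(x,y)}{x'-x}-\tfrac\Lambda2\|x'-x\|^2\Big\}\ge0.
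\end{equation}
It depends only on the true solution. For the quadratic cost with $B=\cX_k$ and $\Lambda=1$, it is the slack of the exact potential $(f_k^*)^{cc}$.

\textbf{Regular weights.} For a real $N\ge D_k$, a bounded Borel function $\rho:B\to[0,\infty)$ is \textit{$N$-regular} if
\begin{equation}\label{eq-regular}
\rho(\theta x+(1-\theta)x')\ge\theta^{N-D_k}\rho(x)\qquad\text{for all }x,x'\in B,\ \theta\in(0,1].
\end{equation}
Constants are $D_k$-regular. Since $e^{-(1-\theta)}\ge\theta$, multiplying an $N$-regular weight by a function with $\ell$-Lipschitz logarithm gives an $(N+\ell\diam B)$-regular weight.

\textbf{The effective slope.} For $M>0$, put
\[
\kappa_{k,M}(a)=\inf\big\{\Xi_k(a,b,e)/e:\ b\in\bbR,\ 0<e\le M\big\}.
\]
This equals $1$ for balanced transport. By Lemma~\ref{lem-kappa}, it is positive whenever $\Phi_k'(a)>0$, and it is at least $\Phi_k'(a)/(1+2M/\tau)$ in the KL case.

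\begin{theorem}[Transfer inequality]\label{thm-transfer}
Let $c_k$ be $\Lambda$-semiconcave on a convex body $B\subset\cX_k$. Let $M>0$ satisfy $\diam(B)\|\nabla_xc_k(x,y)-\nabla_xc_k(x,y')\|\le M$ for all $x\in B$ and $y,y'\in\cY$. Let $\rho$ be $N$-regular, with $\rho\le\kappa_{k,M}(\phi_k)\,p_k$ a.e.\ on $B$. Then every output satisfies
\begin{equation}\label{eq-transfer}
\int_B\int_\cY\Gamma_k(x,y)\,d\hgamma_k(y|x)\,\rho(x)\,dx\le C_N\,\Delta_k,\qquad C_N=\frac1{1-2^{-1/N}}\le2N.
\end{equation}
For every $D_k\ge1$ and $N\ge D_k$, the constant $C_N$ is the best possible.
\end{theorem}

The learned potential appears neither on the left of \eqref{eq-transfer} nor in the hypotheses. Nothing further is assumed about the other inputs, or about $\bbP_k$ outside $B$, where it may have outliers or other modes.

\subsection{Quality Bounds for Recovered Plans}\label{sec-bounds}

Fix $k$. We work locally, under the following assumption.

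\begin{assumption}\label{ass}
On an open set $O\subset\cX_k$:
\begin{enumerate}
\item[(a)] $p_k$ is bounded above and away from zero, and $w_k>0$;
\item[(b)] $\nabla_xc_k$ exists and is $L$-Lipschitz in each variable on $O\times\cY$;
\item[(c)] $\|\nabla_xc_k(x,y)-\nabla_xc_k(x,y')\|\ge\sigma\|y-y'\|$ for some $\sigma>0$ and all $x\in O$, $y,y'\in\cY$.
\end{enumerate}
\end{assumption}

The condition $w_k>0$ says that no point of $O$ is fully discarded, and it is automatic in the KL case. Condition (c) is a quantitative twist condition. No set is required to be convex or connected.

The function $\phi_k$ is locally Lipschitz on $O$. Where it is differentiable, $G_k(x,y)=0$ forces $\nabla_xc_k(x,y)=\nabla\phi_k(x)$, and so $y=T_k(x)$ by (c). Thus $\gamma_k^*(\cdot|x)$ is the Dirac mass at $T_k(x)$ for a.e.\ $x\in O$. The error of a conditional plan $\gamma$ on a compact set $A\subset O$ is
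\[
\cE_A(\gamma)=\int_A\bbW_2^2\big(\gamma(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\bbP_k(x)=\int_A\int_\cY\|y-T_k(x)\|^2\,d\gamma(y|x)\,d\bbP_k(x).
\]
We compare two functions of $\varepsilon\ge0$:
\begin{align*}
\Err_A(\varepsilon)&=\sup\big\{\cE_A(\hgamma_k):\ (\hf,\hgamma)\text{ is an output with }\delta\le\varepsilon\big\},\\
\Omega_A(\varepsilon)&=\sup\Big\{\cE_A(\gamma):\ \int_A\int_\cY G_k(x,y)\,d\gamma(y|x)\,d\bbP_k(x)\le\varepsilon\Big\}.
\end{align*}
By definition, $\Err_A$ is the best quality bound in terms of $\delta$ for the given instance. The modulus $\Omega_A$ involves only the exact slack. It describes a solver that is handed the optimal potentials and only has to solve the inner problem.

\begin{theorem}[Instance-optimal quality bounds]\label{thm-main}
Under Assumption~\ref{ass}, for every compact $A\subset O$ there is a constant $C$ such that
\[
C^{-1}\,\Omega_A(\varepsilon)\ \le\ \Err_A(\varepsilon)\ \le\ C\big(\Omega_A(\varepsilon)+\varepsilon\big)\qquad\text{for all }\varepsilon>0 .
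\]
\end{theorem}

For example, suppose that the strong convexity hypothesis of \eqref{eq-old} holds for $f_k^*$ in place of $\hf_k$. Then $G_k(x,y)\ge\frac\beta2\|y-T_k(x)\|^2$, so $\Omega_A(\varepsilon)\le2\varepsilon/\beta$, and every output has error $O(\delta)$ on $A$. More generally, the rate can be read from the regularity of the true map.

\begin{corollary}[Sharp rates]\label{cor-rates}
Let Assumption~\ref{ass} hold and let $\alpha\in[0,1]$. If $\alpha>0$, assume that $T_k$ agrees a.e.\ on $O$ with a locally $\alpha$-H\"older map. Then for every compact $A\subset O$ there is a constant $C$ such that every output with $\delta\le1$ satisfies
\[
\int_A\bbW_2^2\big(\hgamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\bbP_k(x)\le C\,\delta^{(1+\alpha)/2}.
\]
The exponent is optimal for every $\alpha$.
\end{corollary}

Under Assumption~\ref{ass}, the case $\alpha=1$ covers every instance on which \eqref{eq-old} applies, with a fixed $\beta$, to a sequence of outputs with $\delta\to0$. Indeed, such a sequence forces $T_k$ to be locally Lipschitz (Appendix~\ref{app-cor}). For two inputs, Lipschitz continuity follows from conditions on the data.

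\begin{corollary}[Linear rate from the data alone]\label{cor-data}
Let $K=2$ and $c_k(x,y)=\frac12\|x-y\|^2$, with KL divergences and $\tau\in(0,\infty]$. Let $\cX_1,\cX_2\subset\bbR^D$ be convex bodies with $\lambda_1\cX_1+\lambda_2\cX_2\subset\cY$, and let each $p_k$ be positive and H\"older continuous on $\cX_k$. Then for every compact $A$ in the interior of $\cX_k$ there is a constant $C$ such that $\cE_A(\hgamma_k)\le C\delta$ for every output.
\end{corollary}

Our last result is global and explicit. It concerns costs $\frac12\|x-H_k(y)\|^2$, the form used in the shape-color experiment of \citet{gazdieva}. It also covers the barycenter produced by rejection sampling,
\[
\widehat\bbQ_k=\int\hgamma_k(\cdot|x)\,d\widehat\mu_k(x),\qquad\text{where }\widehat\mu_k\in\cP(\cX_k)\text{ is proportional to }e^{-\hphi_k/\tau}\bbP_k .
\]

\begin{corollary}[Global bounds with explicit constants]\label{cor-global}
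Take KL divergences with $\tau\in(0,\infty]$. For each $k$, let $\cX_k$ be a convex body, let $p_k$ be $N$-regular on it, and let $c_k(x,y)=\frac12\|x-H_k(y)\|^2$, where $H_k$ is continuous and $\diam(\cX_k\cup H_k(\cY))\le R$. Put $\Theta=2(N+R^2/\tau)(1+2R^2/\tau)$. Then every output satisfies
\begin{equation}\label{eq-global}
\sum_{k=1}^K\lambda_k\iint\big(c_k(x,y)-\phi_k(x)-(f_k^*)^{cc}(y)\big)\,d\hgamma_k(y|x)\,d\mu_k(x)\le\Theta\,\delta .
\end{equation}
Suppose also that $\cY=\supp\bbQ^*$ is convex and that all the functions $y\mapsto c_k(x,y)-f_k^*(y)$ are $\beta$-strongly convex. Then
\begin{align}
\sum_{k=1}^K\lambda_k\int\bbW_2^2\big(\hgamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\mu_k(x)&\le\frac{2\Theta}\beta\,\delta,\label{eq-global-plans}\\
\sum_{k=1}^K\lambda_k\bbW_1^2(\widehat\bbQ_k,\bbQ^*)&\le\Big(\frac{4\Theta}\beta+\frac{\diam(\cY)^2}\tau\Big)\delta.\label{eq-global-bary}
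\end{align}
\end{corollary}

In \eqref{eq-global-plans} the error is weighted by $\mu_k$, the law of the data that the true plan retains, and the constant is polynomial in $1/\tau$. The version weighted by $\bbP_k$ follows on dividing by $\min_{k,x}w_k(x)$, which is at least the $\eta$ of \eqref{eq-old}.

\section{Examples}\label{sec-examples}

The examples below prove the optimality claims of Theorem~\ref{thm-transfer} and Corollary~\ref{cor-rates}, and explain our hypotheses. In all of them $K=2$ and $\lambda_1=\lambda_2=\frac12$. We write $\widehat T_k$ for a deterministic $\hgamma_k$, and take $\widehat T_2=T_2$.

\subsection{The constant $C_N$ is attained}\label{ex-constant}

Let $s(x)=\sum_ix_i$ and $B=\cX_1=\cX_2=\{x\in[0,\infty)^d:s(x)\le1\}$. Let $p_1=p_2$ be proportional to $s^{N-d}$. This density is $N$-regular, and under it $s$ has density $Ns^{N-1}$ on $[0,1]$. Take balanced transport, $\cY=[0,1]$ and $c_k(x,y)=y\,s(x)$. Then $f^*=0$ and $T_k=0$ are optimal. With $\Lambda=0$ we have $\Gamma_1(x,y)=y\,s(x)$, and $\rho=p_1$ is admissible.

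Put $r=\frac12$ and $t=2^{1/N}$. Choose $\hf_1(y)=-\hf_2(y)=ry$ and $\widehat T_1=\mathbf 1_{\{s<tr\}}$. Then $\hG_1(x,0)=(r-s)_+$ and $\hG_1(x,1)=(s-r)_+$. Using $t^N=2$, we get
\[
\Delta_1=\int_0^{tr}|s-r|\,Ns^{N-1}ds=\frac{2N(t-1)}{N+1}r^{N+1},\qquad
\int\Gamma_1(x,\widehat T_1(x))\,d\bbP_1=\frac{2Nt}{N+1}r^{N+1}.
\]
The ratio is $t/(t-1)=C_N$, so \eqref{eq-transfer} is an equality.

\subsection{The factor of the dimension is necessary}

Let $\cX_1=\cX_2=\cY$ be the unit ball of $\bbR^D$, with uniform inputs, $c_k=\frac12\|x-y\|^2$ and any admissible divergences. Then $f^*=0$, $T_k=\mathrm{Id}$, $w_k=1$ and $\beta=1$.

For $0<\epsilon<r<1$, choose $\hf_1(y)=-\hf_2(y)=\frac{r^2}2(1-\|y\|/\epsilon)_+$. Let $\widehat T_1$ send the ball $\{\|x\|<r\}$ to the origin and fix all other points. As $\epsilon\to0$, we have $\hphi_1\to-\frac12(r^2-\|x\|^2)_+$ and $\hphi_2\to0$, boundedly and almost everywhere. Hence $\delta_1\to0$ and
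\[
\delta_2\to-\frac12\int\Phi_1\big(-\tfrac12(r^2-\|x\|^2)_+\big)\,d\bbP_1=\big(1+o_{r\to0}(1)\big)\frac{r^{D+2}}{2(D+2)} .
\]
The left side of \eqref{eq-global-plans} equals $\frac{D\,r^{D+2}}{2(D+2)}$. So a linear bound that holds for all outputs has a constant of at least $D$. For $\tau=\infty$, Corollary~\ref{cor-global} gives $4D$.

\subsection{The exponents are optimal}\label{ex-holder}

For $\alpha\in(0,1]$, let $\chi$ be the Cantor function of the self-similar subset of $[0,1]$ with two pieces of ratio $2^{-1/\alpha}$, extended by constants to $\bbR$. It is $\alpha$-H\"older. For $h=2^{-n/\alpha}$, there are $h^{-\alpha}$ non-overlapping intervals of length $h$, on each of which $\chi$ increases by $h^\alpha$. For $\alpha=0$, take $\chi=\mathbf 1_{[1/2,\infty)}$, $h=2^{-n}$ and the single interval of length $h$ centered at $\frac12$.

Let $\mu_1$ be uniform on $\cX_1=[-1,2]$ and put $S=\mathrm{Id}+2\chi$. The measure $\mu_2=S_\#\mu_1$ on $\cX_2=[-1,4]$ is absolutely continuous, because $S$ does not decrease distances. Take $\cY=[-1,3]$, $c_k=\frac12|x-y|^2$ and $T=\mathrm{Id}+\chi$. Since $S$ is increasing, identity \eqref{eq-glue} below shows that $(\mathrm{Id},T)_\#\mu_1$ and $(S,T)_\#\mu_1$ solve the balanced problem for $\mu_1,\mu_2$. Theorem~\ref{thm-dual} supplies potentials $f^*$ for it. Given $\tau$, add constants to the $f_k^*$ so that each $\bbP_k=e^{\phi_k/\tau}\mu_k$ has mass one. By identity \eqref{eq-identity}, the same plans and potentials solve the KL problem for $\bbP_1,\bbP_2$. Assumption~\ref{ass} holds for $k=1$ and $O=(-1,2)$, with $T_1=T$.

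For $x$ in one of the intervals above, choose an endpoint $x'$ with $|T(x')-T(x)|\ge h^\alpha/2$ and set $\widehat T_1(x)=T(x')$. Set $\widehat T_1=T$ elsewhere. Then
\[
G_1(x,T(x'))\le G_1(x,T(x'))+G_1(x',T(x))=(x-x')\big(T(x)-T(x')\big)\le2h^{1+\alpha}.
\]
The intervals have total length $h^{1-\alpha}$. So $\Omega_A(Ch^2)\ge h^{1+\alpha}/C$ for $A=[0,1]$. Since $h$ runs over a geometric sequence, Theorem~\ref{thm-main} gives $\Err_A(\varepsilon)\ge\varepsilon^{(1+\alpha)/2}/C$ for all small $\varepsilon$.

\subsection{The boundary and the twist condition}\label{ex-boundary}

The linear rate can fail at the boundary when $\cY\ne\supp\bbQ^*$. Take uniform inputs on $[0,1]$, $c_k=\frac12|x-y|^2$ and $\cY=[0,2]$. Then $f^*=0$ is optimal, with $\beta=1$. The potentials $\hf_1=-\hf_2=\frac12(y-1)_+^2$ have $\hphi_1=\hphi_2=0$, so $\delta_2=0$. Let $\widehat T_1=2$ on $[1-h,1]$ and $\widehat T_1=\mathrm{Id}$ elsewhere. Then $\delta\le h^2$, while the squared error of $\widehat T_1$ over $[0,1]$ is at least $h$.

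Some condition such as Assumption~\ref{ass}(c) is also needed. Let $c_k(x,y)=\frac12\|y\|^2$ on the unit ball $\cY$. Again $f^*=0$ is optimal, with $\beta=1$. With $\hf_1=-\hf_2=\frac12\|y\|^2$, every $\hgamma_1$ gives $\delta=0$.

\section{Discussion}

Under Assumption~\ref{ass}, the rate at which the duality gaps certify a recovered plan is a property of the true solution. Constraining the network to satisfy a curvature bound may improve the constant, but it is not needed for the linear rate. The proofs of Theorems~\ref{thm-transfer} and~\ref{thm-main} use the barycenter structure only through Theorem~\ref{thm-dual}. They therefore apply equally to the max-min solver for a single classic OT problem, where the same decomposition holds. Appendix~\ref{app-limitations} lists the limitations.

\appendix
\section{Proofs}\label{app-proofs}

We use two standard facts. First, a continuous function on a product of compact sets has a Borel selection of maximizers in its second variable. The second is \textit{Danskin's formula} \citep[\S D.4.4]{hul}. Let $\ell_y(x)$ be convex and differentiable in $x$ on an open convex set, and continuous in $y$ on a compact set. Then the subdifferential of $\max_y\ell_y$ at $x$ is the convex hull of the gradients $\nabla\ell_y(x)$ over the maximizing $y$.

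\subsection{Proof of Theorem \ref{thm-dual}}

\begin{proof}
\textbf{Part 1. Attainment.} Extend $\cJ$ to all continuous tuples by setting $m=\min_y\sum_k\lambda_kf_k(y)$. Subtracting the non-negative function $(\sum_k\lambda_kf_k-m)/\lambda_K$ from $f_K$ makes the tuple congruent, keeps $m$, and does not decrease $\cJ$. So it suffices to maximize the extended functional.

We have $f_k^{cc}\ge f_k$ and $(f_k^{cc})^c=f_k^c$. We may therefore assume $f_k=f_k^{cc}$, and then $f_k$ inherits the modulus of continuity of $c_k$. Next add a constant $t$ to $f_k$. The derivative of $\cJ$ in $t$ is
\[
\lambda_k\Big(1-\int\Phi_k'(f_k^c-t)\,d\bbP_k\Big).
\]
It is non-negative for $t\le\min f_k^c$ and non-positive for $t\ge\max f_k^c$. So we may also assume $\min f_k^c\le0\le\max f_k^c$. Then $|f_k^c|\le2\|c_k\|_\infty$ and $|f_k|\le3\|c_k\|_\infty$. By the Arzel\`a--Ascoli theorem, a maximizing sequence of such tuples has a uniformly convergent subsequence. Its limit is a maximizer, since $\cJ$ is continuous in the uniform norm.

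\textbf{Part 2. The gaps.} Let $f$ be congruent. Let the probability measures $\gamma_k$ have a common second marginal and first marginals $r_k\bbP_k$. Since $\sum_k\lambda_k\int f_k\,d\gamma_k=m$,
\begin{multline}\label{eq-identity}
\sum_k\lambda_k\Big[\int c_k\,d\gamma_k+\int\psi_k(r_k)\,d\bbP_k\Big]-\cJ(f)\\
=\sum_k\lambda_k\Big[\int(c_k-f_k^c-f_k)\,d\gamma_k+\int\big(r_kf_k^c+\psi_k(r_k)-\Phi_k(f_k^c)\big)\,d\bbP_k\Big].
\end{multline}
Both integrands on the right are non-negative. For $\gamma^*$ and $f^*$, the left side vanishes by \eqref{eq-dual}. Hence the continuous function $G_k$ vanishes on $\supp\gamma_k^*$. Moreover, $\bbP_k$-a.e., $r_k=\Phi_k'(\phi_k)=w_k$ and $\psi_k(w_k)=\Phi_k(\phi_k)-w_k\phi_k$.

Now apply \eqref{eq-identity} to $\gamma^*$ and $\hf$:
\[
\delta_2=\sum_k\lambda_k\Big[\int\hG_k\,d\gamma_k^*+\int\big(\Phi_k(\phi_k)+w_k(\hphi_k-\phi_k)-\Phi_k(\hphi_k)\big)\,d\bbP_k\Big].
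\]
By definition, $\delta_1=\sum_k\lambda_k\int\big(\Phi_k(\hphi_k+e_k)-\Phi_k(\hphi_k)\big)d\bbP_k$. Adding the two gives \eqref{eq-split}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-transfer}}

From now on we omit the index $k$ when it is fixed, and we write $d=D_k$.

\begin{lemma}[The effective slope]\label{lem-kappa}
We have $0\le\kappa_M\le\Phi'$. If $\Phi'>0$ on a compact interval $I$, then $\inf_I\kappa_M>0$. In the KL case, $\kappa_M\ge\Phi'/(1+2M/\tau)$.
\end{lemma}

\begin{proof}
For the upper bound, take $b=a$ and let $e\to0$.

Let $\nu=\min_I\Phi'>0$. The function $\Phi'$ is continuous, non-increasing and non-negative, so it is uniformly continuous on $[\min I-1,\infty)$. Choose $0<\ell\le\min(1,M)$ such that $\Phi'(s)-\Phi'(s+2\ell)\le\nu/2$ on this half-line. Let $a\in I$ and $0<e\le\ell$. If $b\le a$, then $\Xi(a,b,e)\ge e\,\Phi'(a+\ell)\ge\nu e/2$. If $b>a$, the tangent inequality $\Phi(a)+\Phi'(a)(b-e-a)\ge\Phi(b-e)$ gives
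\[
\Xi(a,b,e)\ge\nu e+\Phi(b-e)-2\Phi(b)+\Phi(b+e)\ge\nu e-e\big(\Phi'(b-e)-\Phi'(b+e)\big)\ge\nu e/2 .
\]
Since $\Xi$ is non-decreasing in $e$, we get $\kappa_M(a)\ge\nu\ell/(2M)$.

In the KL case with $\tau<\infty$, put $z=\exp((a-b)/\tau)$ and $s=e/\tau$. Then
\[
\frac{\Xi(a,b,e)}{\tau\Phi'(a)}=z\big(2-\exp(-s)\big)-1-\log z\ge\log\big(2-\exp(-s)\big)\ge\frac s{1+2s}.
\]
The first inequality comes from minimizing over $z>0$. The second uses $1-\exp(-s)\ge s/(1+s)$ and $\log(1+v)\ge v/(1+v)$. For $\tau=\infty$, $\Xi(a,b,e)=e$.
\end{proof}

In the next two lemmas, $B\subset\bbR^d$ is a convex body, $\rho$ is $N$-regular, and $d\rho$ stands for $\rho(x)\,dx$ on $B$. For a convex Lipschitz function $u$ on $B$ and $z\in\bbR^d$, put
\[
\overline u(z)=\max_{x\in B}\{\ip xz-u(x)\},\qquad F_u(x,z)=u(x)+\overline u(z)-\ip xz\ge0 .
\]
The function $F_u(x,\cdot)$ is $\diam(B)$-Lipschitz. If $u$ is differentiable at an interior point $x$, as it is almost everywhere, then $F_u(x,z)=0$ exactly when $z=\nabla u(x)$.

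\begin{lemma}[An inequality of Aubin type]\label{lem-aubin}
For convex Lipschitz functions $u,v$ on $B$,
\[
\int F_u(x,\nabla v(x))\,d\rho\le N\int F_v(x,\nabla u(x))\,d\rho .
\]
\end{lemma}

\begin{proof}
\textbf{Part 1. Smoothing.} Put $u_0=u$ and $u_1=v$. For $\epsilon\in(0,1]$, $i\in\{0,1\}$ and $t\in[0,1]$, define
\[
\zeta_i(z)=\epsilon\log\int_B\exp\Big(\frac{\ip{x'}z-u_i(x')}\epsilon\Big)dx',\qquad g=\zeta_1-\zeta_0,\qquad\zeta_t=\zeta_0+tg .
\]
These functions are smooth, and $|g|\le\|u-v\|_\infty$. The vector $\nabla\zeta_i$ and the matrix $\epsilon\nabla^2\zeta_i$ are the mean and covariance of a positive probability density on $B$. Hence $\nabla\zeta_t$ takes values in the interior $B^\circ$, and $\Sigma_t=\nabla^2\zeta_t$ is positive definite.

Suppose that $B$ contains the ball of radius $2r$ about $x$. Restricting the integral to the ball of radius $r/2$ about $x+rz/\|z\|$ gives
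\begin{equation}\label{eq-coercive}
\zeta_t(z)-\ip xz\ge\tfrac r2\|z\|-C,
\end{equation}
with $C$ independent of $\epsilon$, $t$ and $z$. So the left side has a unique critical point, and $\nabla\zeta_t:\bbR^d\to B^\circ$ is a diffeomorphism. Its inverse $z_t(x)$ is smooth in $(t,x)$.

\textbf{Part 2. Two Taylor remainders.} Let $V_t(x)=\ip x{z_t(x)}-\zeta_t(z_t(x))=\max_z\{\ip xz-\zeta_t(z)\}$. Differentiating $\nabla\zeta_t(z_t)=x$ gives $\partial_tz_t=-\Sigma_t^{-1}\nabla g$. Therefore
\[
\partial_tV_t=-g(z_t),\qquad\partial_t^2V_t=\ip{\nabla g}{\Sigma_t^{-1}\nabla g}(z_t)\ge0 .
\]
By Taylor's formula,
\[
a_\epsilon:=V_0-V_1-g(z_1)=\int_0^1t\,\partial_t^2V_t\,dt,\qquad b_\epsilon:=V_1-V_0+g(z_0)=\int_0^1(1-t)\,\partial_t^2V_t\,dt .
\]
Both functions take values in $[0,2\|u-v\|_\infty]$. Tonelli's theorem and the substitution $x=\nabla\zeta_t(z)$ give
\[
\int a_\epsilon\,d\rho=\int_{\bbR^d}\int_0^1t\,h(t,z)\,dt\,dz,\qquad\int b_\epsilon\,d\rho=\int_{\bbR^d}\int_0^1(1-t)\,h(t,z)\,dt\,dz,
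\]
where $h(t,z)=\ip{\nabla g}{\Sigma_t^{-1}\nabla g}\det(\Sigma_t)\,\rho(\nabla\zeta_t)$, with all terms evaluated at $z$.

\textbf{Part 3. Monotonicity.} Fix $z$ with $\xi=\nabla g(z)\ne0$; for other $z$, $h$ vanishes. Let $\Sigma_t^\perp$ be the restriction of the quadratic form $\Sigma_t$ to $\xi^\perp$. Cramer's rule, in an orthonormal basis containing $\xi/\|\xi\|$, gives
\[
h(t,z)=\|\xi\|^2\det(\Sigma_t^\perp)\,\rho(\nabla\zeta_t(z)).
\]
For $d=1$ the empty determinant equals $1$. Let $0<s<t\le1$ and $\theta=s/t$. Then $\zeta_s=\theta\zeta_t+(1-\theta)\zeta_0$. Thus $\Sigma_s^\perp\succeq\theta\Sigma_t^\perp$, and so $\det\Sigma_s^\perp\ge\theta^{d-1}\det\Sigma_t^\perp$. By \eqref{eq-regular}, $\rho(\nabla\zeta_s)\ge\theta^{N-d}\rho(\nabla\zeta_t)$. Hence $h(t,z)/t^{N-1}$ is non-increasing in $t$.

The function $t-N(1-t)$ changes sign from negative to positive at $t_0=N/(N+1)$. Therefore
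\[
\int_0^1\big(t-N(1-t)\big)h(t,z)\,dt\le\frac{h(t_0,z)}{t_0^{N-1}}\int_0^1\big((N+1)t-N\big)t^{N-1}dt=0 .
\]
This proves $\int a_\epsilon\,d\rho\le N\int b_\epsilon\,d\rho$.

\textbf{Part 4. The limit $\epsilon\to0$.} By Laplace's principle, $\zeta_i\to\overline{u_i}$ pointwise. By convexity, the convergence is locally uniform. Let $x\in B^\circ$ be a point where $u$ and $v$ are differentiable. By \eqref{eq-coercive}, $z_i(x)$ stays bounded. Each of its limit points maximizes $\ip xz-\overline{u_i}(z)$, and so equals $\nabla u_i(x)$. Thus $z_i(x)\to\nabla u_i(x)$ and $V_i(x)\to u_i(x)$. Consequently
\begin{align*}
a_\epsilon(x)&\to u(x)-v(x)-\overline v(\nabla v(x))+\overline u(\nabla v(x))=F_u(x,\nabla v(x)),\\
b_\epsilon(x)&\to v(x)-u(x)+\overline v(\nabla u(x))-\overline u(\nabla u(x))=F_v(x,\nabla u(x)).
\end{align*}
Dominated convergence finishes the proof.
\end{proof}

Lemma~\ref{lem-aubin} handles an exactly solved inner problem. To handle an inexact one, we extrapolate from $u$ past $v$.

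\begin{lemma}[A quasi-triangle inequality]\label{lem-triangle}
Let $u,v$ be convex Lipschitz functions on $B$, and let $\pi(\cdot|x)$ be a probability kernel from $B$ to a bounded subset of $\bbR^d$. Then
\[
\iint F_u(x,z)\,d\pi(z|x)\,d\rho\le C_N\Big[\iint F_v(x,z)\,d\pi(z|x)\,d\rho+\int F_v(x,\nabla u(x))\,d\rho\Big].
\]
\end{lemma}

\begin{proof}
Let $Z$ be a closed ball that carries every $\pi(\cdot|x)$ and contains all the gradients of $u$ and $v$. Put $g=\overline v-\overline u$. For $s\ge0$, define
\[
u_s(x)=\max_{z\in Z}\{\ip xz-\overline u(z)-sg(z)\},\qquad J(s)=\int\big(u_s-u+s\,g(\nabla u)\big)\,d\rho .
\]
Each $u_s$ is convex and Lipschitz. We have $u_0=u$, $u_1=v$ and $J(1)=\int F_v(x,\nabla u)\,d\rho$.

Fix $s>0$. Every maximizer in the definition of $u_s(x)$ is a subgradient of $u_s$ at $x$. So for a.e.\ $x$ the maximizer is unique and equals $\nabla u_s(x)$. At such $x$, Danskin's formula gives $\partial_su_s(x)=-g(\nabla u_s(x))$. The difference quotients in $s$ are bounded by $\max_Z|g|$, so $J$ is differentiable at $s$, and
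\[
sJ'(s)-J(s)=\int\big(u-u_s-s\,g(\nabla u_s)\big)\,d\rho=\int F_u(x,\nabla u_s)\,d\rho .
\]
On $Z$ we have $\overline{u_s}\le\overline u+sg$. Hence $F_{u_s}(x,\nabla u)\le u_s-u+s\,g(\nabla u)$ almost everywhere. Lemma~\ref{lem-aubin}, applied to $u$ and $u_s$, now gives $sJ'(s)-J(s)\le NJ(s)$. So $J(s)/s^{N+1}$ is non-increasing, and $J(t)\le t^{N+1}J(1)$ for $t>1$.

For $t>1$, $x\in B$ and $z\in Z$,
\begin{align*}
(t-1)F_u(x,z)-tF_v(x,z)&=(t-1)u(x)-tv(x)+\ip xz-\overline u(z)-tg(z)\\
&\le(t-1)u(x)-tv(x)+u_t(x).
\end{align*}
The integral of the last expression against $\rho$ equals $J(t)-tJ(1)$, which is at most $t(t^N-1)J(1)$. Integrate against $\pi$ and $\rho$, choose $t=2^{1/N}$, and divide by $t-1$. The claim follows because $t/(t-1)=C_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-transfer}]
\textbf{Part 1. Reduction to convex functions.} On $B$, put
\[
U(x)=\tfrac\Lambda2\|x\|^2-\phi(x),\qquad\hU(x)=\tfrac\Lambda2\|x\|^2-\hphi(x),\qquad q(x,y)=\Lambda x-\nabla_xc(x,y).
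\]
The functions $U$ and $\hU$ are maxima of convex, uniformly Lipschitz functions, so they are convex and Lipschitz. Expanding the square in \eqref{eq-margin} gives $\Gamma(x,y)=F_U(x,q(x,y))$. Let $\widehat\Gamma(x,y)=F_{\hU}(x,q(x,y))$, which is \eqref{eq-margin} with $\hphi$ in place of $\phi$. Semiconcavity gives
\[
c(x',y)\le c(x,y)+\ip{\nabla_xc(x,y)}{x'-x}+\tfrac\Lambda2\|x'-x\|^2 .
\]
Since $\hphi(x')\le c(x',y)-\hf(y)$, and likewise for $\phi$ and $f^*$, we get
\begin{equation}\label{eq-compare}
0\le\widehat\Gamma\le\hG,\qquad0\le\Gamma\le G .
\end{equation}
For each $x$ there is $y'$ with $\hG(x,y')=0$, and hence $\widehat\Gamma(x,y')=0$. As $F_{\hU}(x,\cdot)$ is $\diam(B)$-Lipschitz, it follows that $\widehat\Gamma\le M$.

\textbf{Part 2. The two terms of $\Delta$.} Let $\widetilde e(x)=\int\widehat\Gamma(x,y)\,d\hgamma(y|x)$. Then $\widetilde e\le\min(e,M)$, so $\Xi(\phi,\hphi,e)\ge\Xi(\phi,\hphi,\widetilde e)\ge\kappa_M(\phi)\,\widetilde e$ on $B$. Therefore
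\begin{equation}\label{eq-inner}
\int\widetilde e\,d\rho\le\int\Xi(\phi,\hphi,e)\,d\bbP .
\end{equation}
For $\gamma^*$-a.e.\ $(x,y)$ with $x\in B$, Theorem~\ref{thm-dual} and \eqref{eq-compare} give $F_U(x,q(x,y))=0$. The first marginal of $\gamma^*$ has density $wp$, so $q(x,y)=\nabla U(x)$ for $\gamma^*$-a.e.\ such pair. Also $\rho\le wp$ a.e., by Lemma~\ref{lem-kappa}. Therefore
\begin{equation}\label{eq-outer}
\int F_{\hU}(x,\nabla U(x))\,d\rho\le\int_{B\times\cY}\widehat\Gamma\,d\gamma^*\le\int\hG\,d\gamma^* .
\end{equation}

\textbf{Part 3. Conclusion.} Apply Lemma~\ref{lem-triangle} with $u=U$, $v=\hU$ and $\pi(\cdot|x)=q(x,\cdot)_\#\hgamma(\cdot|x)$. By \eqref{eq-inner} and \eqref{eq-outer}, the bracket in the lemma is at most $\Delta$. This proves \eqref{eq-transfer}. The bound $C_N\le2N$ follows from $1-2^{-s}\ge s/2$ on $[0,1]$. Optimality is shown in \S\ref{ex-constant}.
\end{proof}

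\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

\begin{proof}
The function $\Omega_A$ is finite, non-negative and non-decreasing on $[0,\infty)$. It is concave, because conditional plans can be mixed.

\textbf{Part 1. The lower bound.} Let $W=\max w_k$. We have $W\ge1$, since $\int w_k\,d\bbP_k=1$. Let $\gamma$ be admissible for $\Omega_A(\varepsilon/W)$. Take $\hf=f^*$. Let $\hgamma_k$ equal $\gamma$ on $A$ and $T_k$ off $A$, and let $\hgamma_j=T_j$ for $j\ne k$. Then $\delta_2=0$, and $\delta_1\le\varepsilon$ by concavity of $\Phi_k$. Hence $\Err_A(\varepsilon)\ge\Omega_A(\varepsilon/W)\ge\Omega_A(\varepsilon)/W$.

\textbf{Part 2. Localization.} Cover $A$ by finitely many closed balls $B'$ of radius $r$ such that the concentric closed balls $B$ of radius $2r$ lie in $O$. Fix one pair $B'\subset B$. Take $\Lambda=L+1$ and keep the notation $U,q,\Gamma$. The functions
\[
\ell_y(x)=\tfrac\Lambda2\|x\|^2-c(x,y)+f^*(y)
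\]
are $1$-strongly convex on $B$, and so is $U=\max_y\ell_y$. Moreover $\nabla\ell_y=q(\cdot,y)$ and $G(x,y)=U(x)-\ell_y(x)$.

By Assumption~\ref{ass}(a) and Lemma~\ref{lem-kappa} with $I=\phi(B)$, a small positive constant $\rho$ is admissible in Theorem~\ref{thm-transfer}. The density $p$ is bounded above, and $\Delta_k\le\delta/\lambda_k$. So every output with $\delta\le\varepsilon$ satisfies
\begin{equation}\label{eq-local}
\int_B\int_\cY\Gamma(x,y)\,d\hgamma(y|x)\,d\bbP(x)\le C\varepsilon .
\end{equation}

\textbf{Part 3. A pointwise inequality.} For $s\ge0$, put
\[
\omega_s(x)=\max_{y\in\cY}\big\{\|y-T(x)\|^2-sG(x,y)\big\}\ge0 .
\]
We claim that, with $C$ independent of $s$,
\begin{equation}\label{eq-pointwise}
\|y-T(x)\|^2\le C\big(\omega_s(x)+(1+s)\Gamma(x,y)\big)\qquad\text{for all }x\in B',\ y\in\cY.
\end{equation}
Fix $x$ and $y$, and write $\Gamma=\Gamma(x,y)$. The function $z\mapsto U(x)-U(z)+\ip{q(x,y)}{z-x}$ is $1$-strongly concave on $B$ and vanishes at $x$. It attains its maximum $\Gamma$ at some $x'\in B$. Hence $\|x-x'\|^2\le2\Gamma$.

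If $x'\in\partial B$, then $\Gamma\ge r^2/2$, and \eqref{eq-pointwise} holds because $\cY$ is bounded.

Otherwise $q(x,y)$ is a subgradient of $U$ at the interior point $x'$. By Danskin's formula, $q(x,y)=\sum_i\theta_i\,q(x',y_i)$ is a finite convex combination with $\ell_{y_i}(x')=U(x')$. Convexity of the $\ell_{y_i}$ gives
\[
\sum_i\theta_iG(x,y_i)\le\sum_i\theta_i\big(U(x)-U(x')-\ip{q(x',y_i)}{x-x'}\big)=\Gamma .
\]
Therefore $\sum_i\theta_i\|y_i-T(x)\|^2\le\omega_s(x)+s\Gamma$. By Assumption~\ref{ass}(b) and (c),
\begin{align*}
\sigma\|y-T(x)\|\le\|q(x,y)-q(x,T(x))\|&\le\sum_i\theta_i\|q(x',y_i)-q(x,T(x))\|\\
&\le(\Lambda+L)\|x-x'\|+L\sum_i\theta_i\|y_i-T(x)\|.
\end{align*}
Squaring gives $\sigma^2\|y-T(x)\|^2\le4(\Lambda+L)^2\Gamma+2L^2(\omega_s(x)+s\Gamma)$. This proves \eqref{eq-pointwise}.

\textbf{Part 4. The choice of $s$.} Integrate \eqref{eq-pointwise} against $\hgamma$ and $\bbP$ over $A\cap B'$, use \eqref{eq-local}, and sum over the cover. For every $s\ge0$ we get
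\[
\Err_A(\varepsilon)\le C\Big(\int_A\omega_s\,d\bbP+s\varepsilon+\varepsilon\Big).
\]
Let $s\ge0$ be a supergradient of $\Omega_A$ at $\varepsilon>0$. Choose a Borel map $y_s(x)$ that attains $\omega_s(x)$; it exists because the maximand is a continuous function of $(x,T(x))$ and $y$. Put $\varepsilon'=\int_AG(x,y_s(x))\,d\bbP$. Then
\[
\int_A\omega_s\,d\bbP=\cE_A(y_s)-s\varepsilon'\le\Omega_A(\varepsilon')-s\varepsilon'\le\Omega_A(\varepsilon)-s\varepsilon .
\]
Substituting this into the previous display proves the upper bound.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor-rates}, \ref{cor-data} and \ref{cor-global}}\label{app-cor}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
By Theorem~\ref{thm-main}, it suffices to show that $\Omega_A(\varepsilon)\le C\varepsilon^{(1+\alpha)/2}$ for $0<\varepsilon\le1$; the case $\delta=0$ follows by letting $\varepsilon\to0$. Let $\gamma$ be admissible for $\Omega_A(\varepsilon)$. Take one pair $B'\subset B$ from Appendix~\ref{app-main}. We write $\iint$ for the integral against $d\gamma(y|x)\,d\bbP(x)$ over $(A\cap B')\times\cY$.

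For a.e.\ $x$ we have $\nabla U(x)=q(x,T(x))$. Put $\xi=q(x,y)-\nabla U(x)$. Then $\sigma\|y-T(x)\|\le\|\xi\|\le L\diam\cY$. For $\|h\|\le r$, the inequality $G\ge\Gamma$ gives
\begin{equation}\label{eq-test}
\ip\xi h\le G(x,y)+\big[U(x+h)-U(x)-\ip{\nabla U(x)}h\big].
\end{equation}

\textbf{Part 1. A first moment bound.} Take $h=\pm t\mathbf e_i$, where $0<t\le r$ and $\mathbf e_i$ is a coordinate vector. The two resulting brackets are non-negative, so each is at most their sum. Hence
\[
t|\xi_i|\le G(x,y)+U(x+t\mathbf e_i)+U(x-t\mathbf e_i)-2U(x).
\]
For a Lipschitz function $u$ of one variable, $\int_a^b\big(u(s+t)+u(s-t)-2u(s)\big)ds$ equals
\[
\int_0^t\big(u(b+s)-u(b+s-t)\big)ds-\int_0^t\big(u(a+s)-u(a+s-t)\big)ds\le2\,\mathrm{Lip}(u)\,t^2 .
\]
Apply this on the chords of $B'$ parallel to $\mathbf e_i$. The second difference of $U$ is non-negative and $p$ is bounded, so $\iint\|\xi\|\le C(\varepsilon/t+t)$. The choice $t=r\sqrt\varepsilon$ gives $\iint\|\xi\|\le C\sqrt\varepsilon$. Since $\xi$ is bounded, this settles $\alpha=0$.

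\textbf{Part 2. Interpolation.} Let $\alpha>0$. The gradient of $U$ agrees a.e.\ on $B$ with an $\alpha$-H\"older map. So the bracket in \eqref{eq-test} is at most $C\|h\|^{1+\alpha}$. For $\xi\ne0$, take $h=a\|\xi\|^{1/\alpha-1}\xi$. Here the constant $a>0$ is so small that $\|h\|\le r$ and $Ca^\alpha\le\frac12$. Then $\frac a2\|\xi\|^{1+1/\alpha}\le G(x,y)$. By H\"older's inequality,
\[
\iint\|\xi\|^2\le\Big(\iint\|\xi\|\Big)^{1-\alpha}\Big(\iint\|\xi\|^{1+1/\alpha}\Big)^\alpha\le C\varepsilon^{(1-\alpha)/2+\alpha}.
\]
Summing over the cover proves the bound. Optimality is shown in \S\ref{ex-holder}.
\end{proof}

\textbf{The remark after Corollary \ref{cor-rates}.} Consider outputs with $\delta\to0$ whose potentials $\hf^n$ satisfy the hypothesis of \eqref{eq-old} with a fixed $\beta$. Let $T^n(x)$ minimize $c(x,\cdot)-\hf^n$. Take $x,x'$ in a ball inside $O$, and put $y=T^n(x)$ and $y'=T^n(x')$. Then
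\[
\beta\|y-y'\|^2\le c(x,y')-c(x,y)+c(x',y)-c(x',y')\le L\|x-x'\|\,\|y-y'\| .
\]
So $T^n$ is $L/\beta$-Lipschitz on the ball. Replacing the conditional plan by $T^n$ does not increase $\delta$. By the case $\alpha=0$, $T^n\to T$ in $L^2_{\mathrm{loc}}(O)$. Hence $T$ agrees a.e.\ with a locally Lipschitz map.

\begin{proof}[Proof of Corollary \ref{cor-data}]
Assumption~\ref{ass} holds on the interior of $\cX_k$. Since $\phi_k$ is Lipschitz, the density $e^{-\phi_k/\tau}p_k$ of $\mu_k$ is positive and H\"older continuous on $\cX_k$. The pair $(\gamma_1^*,\gamma_2^*)$ minimizes $\sum_k\lambda_k\int c_k\,d\gamma_k$ among pairs with first marginals $\mu_1,\mu_2$ and a common second marginal. Glue the two plans along $y$ and use
\begin{equation}\label{eq-glue}
\lambda_1\|x_1-y\|^2+\lambda_2\|x_2-y\|^2=\lambda_1\lambda_2\|x_1-x_2\|^2+\|y-\lambda_1x_1-\lambda_2x_2\|^2 .
\end{equation}
Since $\lambda_1\cX_1+\lambda_2\cX_2\subset\cY$, the minimum is attained exactly when $(x_1,x_2)$ is an optimal coupling of $\mu_1,\mu_2$ and $y=\lambda_1x_1+\lambda_2x_2$. Thus $T_1=\lambda_1\mathrm{Id}+\lambda_2S$ a.e., where $S$ is the Brenier map from $\mu_1$ to $\mu_2$. The same holds for $T_2$ with the indices exchanged.

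Caffarelli's interior regularity theorem \citep[Theorem 12.50]{villani} states that the Brenier map between two H\"older densities, bounded above and away from zero on bounded open convex sets, is $C^1$ in the interior. So $T_k$ is locally Lipschitz, and Corollary~\ref{cor-rates} applies with $\alpha=1$. For $\delta>1$ the claim holds because $\cE_A\le\diam(\cY)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-global}]
Take $B=\cX_k$, $\Lambda=1$ and $M=R^2$. The second-order expansion of $c_k$ in $x$ is exact, so
\[
\Gamma_k(x,y)=c_k(x,y)-\phi_k(x)+\max_{x'}\{\phi_k(x')-c_k(x',y)\}=c_k(x,y)-\phi_k(x)-(f_k^*)^{cc}(y).
\]
The function $\phi_k$ is $R$-Lipschitz. Hence $\rho=e^{-\phi_k/\tau}p_k/(1+2R^2/\tau)$ is $(N+R^2/\tau)$-regular. It is admissible in Theorem~\ref{thm-transfer} by Lemma~\ref{lem-kappa}. Summing \eqref{eq-transfer} with weights $\lambda_k$ gives \eqref{eq-global}.

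Now let $\supp\bbQ^*=\cY$. By compactness, each $y\in\cY$ belongs to a pair $(x,y)\in\supp\gamma_k^*$. For this pair $G_k(x,y)=0$, so $(f_k^*)^{cc}(y)\le c_k(x,y)-\phi_k(x)=f_k^*(y)$. The reverse inequality always holds, and thus $\Gamma_k=G_k$. Strong convexity gives $G_k(x,y)\ge\frac\beta2\|y-T_k(x)\|^2$. In particular, $\gamma_k^*$ is induced by $T_k$, and \eqref{eq-global-plans} follows from \eqref{eq-global}.

For the last bound, let $\tau<\infty$ and $Z_k=\int e^{-\hphi_k/\tau}d\bbP_k$. Since $\log Z_k\le Z_k-1$,
\[
\tau\,\mathrm{KL}(\mu_k\|\widehat\mu_k)=\int(\hphi_k-\phi_k)\,d\mu_k+\tau\log Z_k\le\int\Xi_k(\phi_k,\hphi_k,0)\,d\bbP_k\le\Delta_k .
\]
Pinsker's inequality gives $2\,\mathrm{TV}(\mu_k,\widehat\mu_k)^2\le\Delta_k/\tau$. This also holds for $\tau=\infty$, where $\mu_k=\widehat\mu_k$. Passing through the measure $\int\hgamma_k(\cdot|x)\,d\mu_k(x)$, we get
\[
\bbW_1(\widehat\bbQ_k,\bbQ^*)\le\diam(\cY)\,\mathrm{TV}(\mu_k,\widehat\mu_k)+\Big(\int\bbW_2^2\big(\hgamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\mu_k\Big)^{1/2}.
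\]
Square this, sum with weights $\lambda_k$, and use \eqref{eq-global-plans} to obtain \eqref{eq-global-bary}.
\end{proof}

\section{Limitations and Future Research Directions}\label{app-limitations}

Our bounds replace a hypothesis on the network by hypotheses on the problem. For costs that are only continuous, \eqref{eq-old} remains the available estimate, and our only improvement there is that its existence hypothesis always holds. The examples in \S\ref{ex-boundary} show that some hypotheses on the cost and on the boundary cannot be avoided.

The constant in Theorem~\ref{thm-main} depends on the instance and on $A$, and we have not optimized it. Like \eqref{eq-old}, our bounds concern population gaps. They do not address how to estimate $\delta$ from samples or whether training drives it to zero. It would be interesting to find a transfer inequality for inputs supported on low-dimensional sets, where the optimal plans need not be deterministic.

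\end{document}
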